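\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reg}{\operatorname{reg}}
\newcommand{\algn}{\operatorname{align}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Vol}{\operatorname{Vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\bs}{\bar{\sigma}}

\title{What the Relative Eigen-Gap Certifies:\\ An Exact Law for Spectral Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
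\maketitle

\begin{abstract}
Automated spectral clustering selects an affinity matrix by its \textit{relative eigen-gap} $R=(\sigma_{k+1}-\bs)/\bs$, where $\bs$ is the mean of the $k$ smallest Laplacian eigenvalues. Existing guarantees do not explain this rule, because they either assume a good partition or need an eigenvalue ratio that grows with $k$. In this paper we determine what $R$ alone implies on an arbitrary weighted graph. First, we prove that the normalized spectral embedding splits into $k$ clusters whose weighted mean cosine to their centers is at least $(R-1)/(R+1)$. One determinantal sample of $k$ centers attains this value in expectation. Second, we prove that the same fraction counts sparse cuts: for every $\delta>0$ there are $(\frac{R-1}{R+1}-\delta)k$ disjoint sets of conductance $O_\delta(\sqrt{\bs})$. The fraction is optimal in both statements for every $R\ge1$, so $R=1$ is the exact threshold above which the criterion forces clusters. Finally, we bound the usual normalized k-means cost by $40/(1+R)$, which gives a stability guarantee with no assumption on the data and no dependence on $k$.
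\end{abstract}

\section{Introduction}

Spectral clustering \citep{shi2000,ng2002,luxburg2007} is a standard way to group unlabeled data. It builds an affinity matrix, embeds the points with $k$ eigenvectors of the graph Laplacian $\bm L$, and rounds the embedding to a partition. The result depends strongly on the affinity matrix, and there are no labels with which to validate the choice.

\citet{fan2022} proposed to make this choice from the eigenvalues $\sigma_1\le\sigma_2\le\cdots$ of $\bm L$. Their method, AutoSC, builds many candidate matrices and keeps the one that maximizes
\begin{equation}\label{eq.reg}
\reg(\bm L)=\frac{\sigma_{k+1}-\bs}{\bs+\varepsilon},\qquad \bs=\frac1k\sum_{i=1}^k\sigma_i,
\end{equation}
where $\varepsilon$ is a numerical safeguard. A ratio is used because different constructions put the small eigenvalues on different scales. The rule worked well in their experiments, at values of $\reg(\bm L)$ that are small constants.

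It is not clear why a ratio of this kind should certify anything. The eigenvalues solve a relaxation of the clustering problem, and a search over many matrices might simply find one for which the relaxation is loose. The stability theorem of \citet[Theorem 3.4]{fan2022} does not exclude this. It needs $\reg(\bm L)$ to be at least of order $k$, and it concerns partitions whose normalized cut is already close to $k\bs$, which need not exist. Cheeger-type inequalities do produce partitions, but they take a square root and so destroy the scale invariance of \eqref{eq.reg}. Perturbation theory faces another obstacle: since \eqref{eq.reg} uses the mean, $\reg(\bm L)$ can be large when $\sigma_k=\sigma_{k+1}$.

This paper asks how much cluster structure a given value of $\reg(\bm L)$ forces, and answers exactly. We make the following contributions.
\begin{itemize}
\item We prove that every graph has a $k$-partition whose spherical k-means objective, with leverage weights, is at least $\frac{\reg(\bm L)-1}{\reg(\bm L)+1}$. It can be found in polynomial time (Theorem \ref{thm.main}).
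\item We prove that every graph has nearly $\frac{\reg(\bm L)-1}{\reg(\bm L)+1}\,k$ disjoint sets of conductance $O(\sqrt{\bs})$, with no factor depending on $k$ (Theorem \ref{thm.cuts}).
\item We bound the ordinary k-means cost, and hence the instability of the output, by $O(1/\reg(\bm L))$ (Theorem \ref{thm.kmeans} and Corollary \ref{cor.stable}).
\item We show that the fraction in the first two results is optimal at every value of the relative eigen-gap, and that the rate in the third is optimal (Theorem \ref{thm.sharp}).
\end{itemize}

\section{Related work}

\paragraph{Guarantees that assume a good partition}
The structure theorems of \citet{meila2005}, \citet{peng2017}, \citet{macgregor2022}, and \citet{tyler2025} start from a partition and show that its indicator vectors are close to the eigenvectors. The error is controlled by the conductances of the parts, typically divided by $\sigma_{k+1}$. In \citep{macgregor2022} a constant ratio between $\sigma_{k+1}$ and the conductances suffices. To turn this into a condition on eigenvalues one needs a higher-order Cheeger inequality \citep{lee2014,louis2012}. The sharp form, due to \citet{li2026}, gives $k$ disjoint sets of conductance $O(\sqrt{\sigma_k\log(k+1)})$. This route therefore asks for $\sigma_{k+1}\gg\sqrt{\sigma_k\log k}$. That condition fails when the eigenvalues tend to zero at a fixed ratio, as they do for kernel graphs of small bandwidth.

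\paragraph{Guarantees from eigenvalue ratios}
The closest earlier results are in \citep{lee2014}. Their Theorem 1.5 gives $k$ disjointly supported functions with Rayleigh quotients $O(k^6\sigma_k)$, which describes the eigenspace once $\sigma_{k+1}/\sigma_k$ is a large power of $k$. Their Theorem 4.10 gives sparse cuts with no loss in $k$ under a gap of order $\log^2k$. They also ask whether k-means itself can be analyzed in this setting. \citet{kwok2013} approximate a single low-energy function by a step function, with an error governed by an eigenvalue ratio. To our knowledge, no earlier result bounds the k-means cost by a constant times $\bs/\sigma_{k+1}$, or finds the exact dependence of a clustering objective on this ratio.

\paragraph{Origins of the tools}
Testing a graph against tensor powers of its spectral embedding goes back to work on threshold rank; see the local-to-global argument of \citet{barak2011} and the tensor squaring of \citet{buhai2025}. Products of eigenfunctions with other functions also underlie the universal inequalities for Euclidean domains. In fact, Yang's inequality says that the relative eigen-gap of the Dirichlet Laplacian of a bounded domain in $\mathbb R^m$ is at most $4/m$ \citep{ashbaugh2002}. Our centers are drawn with the sampler of \citet{hough2006}, and the first part of Proposition \ref{prop.dpp} is a one-dimensional case of the stochastic domination theorem of \citet{lyons2003}. The same process was used for graph sampling by \citet{tremblay2017}, and its greedy counterpart for spectral clustering by \citet{damle2019}. What is new here is that squaring and determinantal sampling are governed by the same distribution on pairs of vertices, so they can be composed without loss.

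\section{Guarantees from the Relative Eigen-Gap}

\subsection{Preliminary Knowledge}

Let $\bm A$ be a symmetric nonnegative affinity matrix on a set $V$ of $n$ vertices, with degrees $d_x=\sum_yA_{xy}>0$. Diagonal entries are allowed. Let $\bm D=\operatorname{diag}(d_x)$ and $\bm L=\bm I-\bm D^{-1/2}\bm A\bm D^{-1/2}$. We fix $1\le k<n$ with $\sigma_{k+1}>0$. We set $\varepsilon=0$ in \eqref{eq.reg}, so that $1+\reg(\bm L)=\sigma_{k+1}/\bs$, and read the bounds as limits when $\bs=0$. A positive $\varepsilon$ only lowers $\reg(\bm L)$, so the guarantees remain valid for every $\varepsilon$.

We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product. For a scalar or vector function $g$ on $V$, put
\[
\|g\|^2=\sum_xd_x|g(x)|^2,\qquad \En(g)=\frac12\sum_{x,y}A_{xy}|g(x)-g(y)|^2 .
\]
Let $f_1,\dots,f_n$ be eigenfunctions of $\bm I-\bm D^{-1}\bm A$ for $\sigma_1,\dots,\sigma_n$, orthonormal for $\|\cdot\|$. Ties may be broken arbitrarily. Let $P$ be the orthogonal projection onto the span of $f_1,\dots,f_k$, applied to each coordinate. The spectral theorem gives
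\begin{equation}\label{eq.gap}
\sigma_{k+1}\big(\|g\|^2-\|Pg\|^2\big)\le\En(g).
\end{equation}

The spectral embedding is $F(x)=(f_1(x),\dots,f_k(x))$. It never vanishes, because the constant function lies in the range of $P$. Define
\[
r_x=|F(x)|,\qquad u_x=F(x)/r_x,\qquad w_x=d_xr_x^2 .
\]
The $u_x$ are the normalized rows of the eigenvector matrix of $\bm L$, which are the points that AutoSC clusters. The \textit{leverage} $w_x$ is the squared length of the row before normalization, and the leverage of a set is the sum over its vertices. We have
\begin{equation}\label{eq.iso}
\sum_xw_xu_xu_x^\top=\bm I_k,\qquad \sum_xw_x=k,\qquad \En(F)=k\bs .
\end{equation}

\begin{definition}[Alignment and cost]
For a partition $\mathcal C=\{C_1,\dots,C_k\}$ of $V$ into nonempty sets, let
\[
\algn(\mathcal C)=\frac1k\sum_{i=1}^k\max_{|z|=1}\sum_{x\in C_i}w_x\langle u_x,z\rangle,\qquad
\cost(\mathcal C)=\frac1k\sum_{i=1}^k\min_{z\in\mathbb R^k}\sum_{x\in C_i}d_x|F(x)-z|^2 .
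\]
\end{definition}

Both quantities lie in $[0,1]$. The first is the weighted spherical k-means objective \citep{dhillon2001}, that is, the mean cosine between a point and its center. The second is the usual degree-weighted k-means objective, divided by $\|F\|^2=k$. If the graph has exactly $k$ components, each has leverage $1$, and they form a partition with alignment $1$ and cost $0$.

For nonempty $S\subseteq V$, let $\Vol(S)=\sum_{x\in S}d_x$ and let $\phi(S)=\En(\bm 1_S)/\Vol(S)$ be the conductance. The multiway normalized cut is $\operatorname{MNCut}(\mathcal C)=\sum_i\phi(C_i)$. The Dirichlet eigenvalue $\lambda(S)$ is the minimum of $\En(g)/\|g\|^2$ over nonzero $g$ that vanish outside $S$. Clearly $\lambda(S)\le\phi(S)$. Conversely, $S$ has a nonempty subset of conductance at most $\sqrt{2\lambda(S)}$ \citep[Lemma 2.2]{lee2014}. All proofs are in Appendix \ref{app}.

\subsection{The Exact Law via Determinantal Rounding}

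Our bounds are stated in terms of
\begin{equation}\label{eq.kappa}
\kappa:=1-\frac{\bs(2-\bs)}{\sigma_{k+1}}\ \ge\ 1-\frac{2\bs}{\sigma_{k+1}}=\frac{\reg(\bm L)-1}{\reg(\bm L)+1}.
\end{equation}
Algorithm \ref{alg} rounds the embedding in $O(nk^2)$ arithmetic operations and has no hyperparameter.

\begin{algorithm}[h]
\caption{Determinantal rounding}\label{alg}
\begin{algorithmic}[1]
\REQUIRE the vectors $b_x=\sqrt{d_x}\,F(x)$, $x\in V$
\FOR{$j=1,\dots,k$}
\STATE Draw $y_j\in V$, choosing $x$ with probability $|b_x|^2/(k-j+1)$.
\STATE Replace every $b_x$ by its projection onto the orthogonal complement of $b_{y_j}$.
\ENDFOR
\STATE Put each $x$ into a cluster $C_j$ for which $\langle u_x,u_{y_j}\rangle$ is largest.
\ENSURE centers $Y=\{y_1,\dots,y_k\}$ and clusters $\mathcal C=\{C_1,\dots,C_k\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.main}
For every affinity matrix, Algorithm \ref{alg} returns a partition into $k$ nonempty clusters with
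\[
\E\,\algn(\mathcal C)\ \ge\ \kappa\ \ge\ \frac{\reg(\bm L)-1}{\reg(\bm L)+1}.
\]
Given the eigenvectors, a partition with $\algn(\mathcal C)\ge\kappa$ can also be found deterministically in polynomially many arithmetic operations.
\end{theorem}

Together with the examples in Section \ref{sec.sharp}, this determines the worst case. For every $R>0$,
\begin{equation}\label{eq.law}
\inf_{(\bm A,k):\ \reg(\bm L)=R}\ \ \max_{\mathcal C}\ \algn(\mathcal C)=\max\Big\{0,\ \frac{R-1}{R+1}\Big\}.
\end{equation}

The condition $\kappa>0$ can be written as $1-\sigma_{k+1}<(1-\bs)^2$. So clusters are forced as soon as the $(k+1)$-th largest eigenvalue of $\bm D^{-1}\bm A$ falls below the \emph{square} of the mean of the first $k$. The reason is that products of two eigenvectors have at most about twice the energy of the eigenvectors. If the spectrum has no room for them above index $k$, they must overlap the span of the eigenvectors themselves. A space of functions that contains the constants and is closed under products is spanned by the indicators of a partition.

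Two propositions make this quantitative. We use the similarities
\[
c_{xy}=\langle u_x,u_y\rangle,\qquad s_{xy}=\frac{2\langle F(x),F(y)\rangle}{r_x^2+r_y^2}=1-\frac{|F(x)-F(y)|^2}{r_x^2+r_y^2}.
\]
The first compares directions, and the second also compares lengths. By \eqref{eq.iso}, $p_x(y)=w_yc_{xy}^2$ is a probability distribution on $V$ for each $x$.

\begin{proposition}\label{prop.square}
For $h=c$ and for $h=s$, we have $\sum_{x,y}w_x\,p_x(y)\,h_{xy}\ge\kappa k$.
\end{proposition}

\begin{proposition}\label{prop.dpp}
Let $Y$ be the set of centers drawn by Algorithm \ref{alg}.
\begin{enumerate}
\item[(a)] For all $x\in V$ and $h:V\to\mathbb R$, we have $\E\max_{y\in Y}h(y)\ge\sum_yp_x(y)h(y)$.
\item[(b)] For all $y\in V$, we have $\Pr(y\in Y)=w_y$.
\item[(c)] For all nonempty $S\subseteq V$, we have $\Pr(Y\cap S=\emptyset)\le\lambda(S)/\sigma_{k+1}$.
\end{enumerate}
\end{proposition}

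Proposition \ref{prop.square} says that a typical vertex $x$ is similar to a private center drawn from $p_x$. Proposition \ref{prop.dpp}(a) says that $k$ shared centers serve every vertex at least as well, in expectation, as its private one.

\subsection{The Number of Sparse Cuts}

Alignment is a property of the embedding. The next theorem shows that $\kappa$ also counts clusters of the graph itself.

\begin{theorem}\label{thm.cuts}
There is an absolute constant $C$ such that, for every affinity matrix and every $0<\delta<\kappa$, there are $\ell\ge(\kappa-\delta)k$ disjoint nonempty sets $S_1,\dots,S_\ell$ with
\[
\lambda(S_i)\le\Lambda:=C\delta^{-11}\bs\qquad(1\le i\le\ell).
\]
Consequently there are $\ell$ disjoint sets of conductance at most $\sqrt{2\Lambda}$, and there is a partition of $V$ into $\ell$ parts with $\operatorname{MNCut}\le2\ell\sqrt{2\Lambda}$.
\end{theorem}

Thus any fixed value $\reg(\bm L)>1$ gives $\Omega(k)$ cuts without the factor $\sqrt{\log k}$ of the higher-order Cheeger inequality. Section \ref{sec.sharp} shows that this factor returns as soon as one asks for a fraction larger than $\frac{\reg(\bm L)-1}{\reg(\bm L)+1}$.

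\begin{remark}\label{rem.K}
The gap need not occur exactly at $k$. For any $k\le K<n$, Proposition \ref{prop.square} and the bounds in terms of $\kappa$ in Theorems \ref{thm.main} and \ref{thm.cuts} also hold with
$\kappa_K=1-\frac{\bs(2-\bs)}{\sigma_{K+1}}-\frac{K-k}{k}$ in place of $\kappa$.
\end{remark}

\textbf{Comparison with \citet{lee2014}} Their Theorem 4.10 assumes $\sigma_{(1+\delta)k}>c\,\delta^{-9}(\log k)^2\sigma_k$ and gives $(1-3\delta)k$ disjoint sets with $\lambda(S_i)=O(\delta^{-3}\sigma_k)$. By Remark \ref{rem.K}, the same number of sets exists under the condition $\sigma_{(1+\delta)k}\ge2\bs/\delta$, whose ratio does not depend on $k$. Our bound on $\lambda(S_i)$ has $\bs$ in place of $\sigma_k$, but a worse power of $\delta$.

\subsection{k-means and the Stability of AutoSC}

The same centers work for k-means on the unnormalized embedding.

\begin{theorem}\label{thm.kmeans}
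Draw $Y$ by Algorithm \ref{alg}, and let $\mathcal C$ assign each $x$ to a center $y\in Y$ minimizing $|F(x)-F(y)|$. Then
\begin{equation}\label{eq.40}
\E\cost(\mathcal C)\le\frac{40\,\bs}{\sigma_{k+1}}=\frac{40}{1+\reg(\bm L)}.
\end{equation}
Moreover, if $\kappa>0$, some $k$-partition has cost at most $1-(1-\frac1k)\kappa^2/4$.
\end{theorem}

The classical bound, obtained by applying \eqref{eq.gap} to indicators, is $\cost(\mathcal C)\le\operatorname{MNCut}(\mathcal C)/(k\sigma_{k+1})$. Inequality \eqref{eq.40} replaces the normalized cut by its spectral relaxation $k\bs$, although the ratio of the two is unbounded. The second statement shows that k-means captures a constant fraction of $\|F\|^2$ at every fixed $\reg(\bm L)>1$.

\citet{fan2022} measure stability by the distance
\[
\dist(\mathcal C,\mathcal C')=1-\frac1k\sum_{i,j}\frac{\Vol(C_i\cap C_j')^2}{\Vol(C_i)\Vol(C_j')}.
\]

\begin{corollary}\label{cor.stable}
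If the costs of the $k$-partitions $\mathcal C$ and $\mathcal C'$ are within a factor $\beta$ of the minimum, then
\[
\dist(\mathcal C,\mathcal C')\le\frac{160\,\beta}{1+\reg(\bm L)}.
\]
\end{corollary}

Unlike Theorem 3.4 of \citep{fan2022}, this bound involves neither $k$ nor the normalized cuts of the partitions. All the results of this section hold for every matrix. They therefore hold for the one that AutoSC selects, however many candidates it examines and however these depend on the data.

\section{Extremal Examples}\label{sec.sharp}

The worst case combines perfect clusters with a noisy hypercube, the standard example for higher-order Cheeger inequalities \citep[Section 4.4]{lee2014}. For $0<\rho<1$, the noisy hypercube on $\{\pm1\}^m$ has weights
\begin{equation}\label{eq.cube}
A_{xy}=\prod_{i=1}^m\frac{1+\rho x_iy_i}{2}.
\end{equation}
This is a multiple of a Gaussian kernel, one of the constructions that AutoSC searches over. Let $H(j,m,\rho)$ be its disjoint union with $j$ single vertices, each carrying a loop of weight $1$.

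\begin{theorem}\label{thm.sharp}
Fix $R>0$ and put $\theta=\max\{0,\frac{R-1}{R+1}\}$. For all large $k$ there is a graph $H(j,m,\rho)$ with $\reg(\bm L)=R$ such that the following hold as $k\to\infty$.
\begin{enumerate}
\item[(a)] Every $k$-partition has $\algn(\mathcal C)\le\theta+o(1)$ and $\cost(\mathcal C)\ge1-\theta-o(1)$.
\item[(b)] If $R\ge1$, then $\bs=O(1/\log k)$. For each fixed $\delta>0$ and all large $k$, every family of at least $(\theta+\delta)k$ disjoint nonempty sets contains a set with $\phi(S)\ge\lambda(S)\ge1/3$.
\item[(c)] If $R\le1$, then $(\bs,\sigma_{k+1})\to(1-R,\,1-R^2)$.
\end{enumerate}
\end{theorem}

Part (a) proves the upper bound in \eqref{eq.law}, and shows that the constant in \eqref{eq.40} cannot be smaller than $2$. Part (b) shows that the fraction in Theorem \ref{thm.cuts} is optimal. Parts (a) and (c) show that graphs with vanishing alignment approach every point of the curve $\sigma_{k+1}=\bs(2-\bs)$ with $0\le\bs<1$. Hence the boundary $\kappa=0$ is sharp at every scale of the eigenvalues.

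The examples also explain the weights in our objective. Almost all of their vertices and volume lie in the hypercube. The proof shows that the best mean cosine, taken with uniform or degree weights, tends to zero for every $R$. With those weights no guarantee in terms of $R$ alone is possible.

\section{Conclusion}

We have determined what the relative eigen-gap guarantees in the worst case. A value $R>1$ forces a fraction $(R-1)/(R+1)$ of perfect cluster structure, measured either by alignment or by the number of sparse cuts, while a value $R\le1$ forces none as $k\to\infty$. This justifies the selection rule of AutoSC without a model for the data. There are three limitations. The results certify clusters of the selected graph, and no spectral criterion can certify agreement with unseen labels. The extremal examples need $k\to\infty$, so better bounds may hold for small $k$. Finally, we only locate the best constant for the minimum k-means cost between $2$ and $40$; whether it equals $2$ is open.

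\appendix
\section{Proof for the theoretical results}\label{app}

\subsection{Proof for Proposition \ref{prop.square}}
\begin{proof}
Fix $h\in\{c,s\}$ and put $Q_{xy}=\langle F(x),F(y)\rangle h_{xy}$. In the two cases,
\[
Q_{xy}=\frac{\langle F(x),F(y)\rangle^2}{r_xr_y}
\qquad\text{and}\qquad
Q_{xy}=2\langle F(x),F(y)\rangle^2\int_0^\infty e^{-tr_x^2}e^{-tr_y^2}\,dt .
\]
Both matrices are positive semidefinite by the Schur product theorem. Hence there is $G:V\to\mathbb R^n$ with $\langle G(x),G(y)\rangle=Q_{xy}$. Since $Q_{xx}=r_x^2$, we have $\|G\|^2=k$.

We first bound the energy of $G$. Let $N_{xy}=(r_x^2+r_y^2)/2$, so that $\langle F(x),F(y)\rangle=N_{xy}s_{xy}$. Then $Q_{xy}\ge N_{xy}s_{xy}^2$. This is an equality for $h=s$, and follows from $r_xr_y\le N_{xy}$ for $h=c$. Also
\[
\sum_{x,y}A_{xy}N_{xy}=k,\qquad \sum_{x,y}A_{xy}N_{xy}s_{xy}=\|F\|^2-\En(F)=k(1-\bs).
\]
By the Cauchy--Schwarz inequality, $\sum_{x,y}A_{xy}N_{xy}s_{xy}^2\ge k(1-\bs)^2$. Therefore
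\begin{equation}\label{eq.EG}
\En(G)=k-\sum_{x,y}A_{xy}Q_{xy}\le k\bs(2-\bs).
\end{equation}

Next we compute the projection of $G$:
\begin{equation}\label{eq.PG}
\|PG\|^2=\sum_{i=1}^k\Big|\sum_xd_xf_i(x)G(x)\Big|^2
=\sum_{x,y}d_xd_y\langle F(x),F(y)\rangle Q_{xy}
=\sum_{x,y}w_xw_yc_{xy}^2h_{xy}.
\end{equation}
By \eqref{eq.gap} and \eqref{eq.EG}, $\|PG\|^2\ge k-k\bs(2-\bs)/\sigma_{k+1}=\kappa k$.
\end{proof}

\subsection{Proof for Proposition \ref{prop.dpp}}
\begin{proof}
By \eqref{eq.iso}, at the start of step $j$ the matrix $\sum_xb_xb_x^\top$ is an orthogonal projection of rank $k-j+1$. So the probabilities in the algorithm sum to one. By Gram--Schmidt orthogonalization, the sequence $(y_1,\dots,y_k)$ has probability $\det[\sqrt{w_{y_j}}\,u_{y_j}]_{j\le k}^2/k!$. Hence a $k$-set $Y$ has probability $\det[\sqrt{w_y}\,u_y]_{y\in Y}^2$.

For $S\subseteq V$ let $\bm M_S=\sum_{y\in S}w_yu_yu_y^\top$. Its eigenvalues lie in $[0,1]$. The Cauchy--Binet formula gives
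\begin{equation}\label{eq.hole}
\Pr(Y\cap S=\emptyset)=\det\bm M_{V\setminus S}=\det(\bm I-\bm M_S)\le1-\|\bm M_S\|_{\rm op}.
\end{equation}

(a) By \eqref{eq.hole}, $\Pr(Y\cap S\ne\emptyset)\ge u_x^\top\bm M_Su_x=\sum_{y\in S}p_x(y)$. Taking $S=\{h>t\}$ for each real $t$ shows that $\max_{y\in Y}h(y)$ stochastically dominates $h(y)$ with $y\sim p_x$.

(b) The equalities in \eqref{eq.hole} with $S=\{y\}$ give $\Pr(y\notin Y)=1-w_y$.

(c) Let $g$ vanish outside $S$, with $\|g\|=1$ and $\En(g)=\lambda(S)$. By the Cauchy--Schwarz inequality,
\[
\|Pg\|=\max_{|z|=1}\sum_{y\in S}d_yg(y)\langle F(y),z\rangle\le\max_{|z|=1}(z^\top\bm M_Sz)^{1/2}.
\]
So the right side of \eqref{eq.hole} is at most $1-\|Pg\|^2$, which is at most $\lambda(S)/\sigma_{k+1}$ by \eqref{eq.gap}.
\end{proof}

\subsection{Proof for Theorem \ref{thm.main}}
\begin{proof}
For each $x$, apply Proposition \ref{prop.dpp}(a) to the function $y\mapsto h_{xy}$. Sum with weights $w_x$ and use Proposition \ref{prop.square}. This gives
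\begin{equation}\label{eq.master}
\E\sum_xw_x\max_{y\in Y}h_{xy}\ge\kappa k\qquad\text{for }h\in\{c,s\}.
\end{equation}
The vectors $u_{y_j}$ are linearly independent, so $y_j\in C_j$ and every cluster is nonempty. Choosing $z=u_{y_j}$ for $C_j$ shows that $k\algn(\mathcal C)\ge\sum_xw_x\max_{y\in Y}c_{xy}$. The first statement follows.

For the second, we use conditional expectations. Given $y_1,\dots,y_j$, the remaining steps are Algorithm \ref{alg} applied to the projected vectors in dimension $k-j$. So the conditional probability that $Y$ avoids a set $S$ is zero if $S$ contains a chosen center, and is otherwise a determinant as in \eqref{eq.hole}. For each $x$, the law of $\max_{y\in Y}c_{xy}$ is determined by at most $n$ such probabilities. The conditional expectation of the sum in \eqref{eq.master} can thus be computed from at most $n^2$ determinants. At each step, choose among the vertices of positive probability one that maximizes it. The conditional expectation never decreases, so the final value is at least $\kappa k$.
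\end{proof}

\subsection{Proof for Theorem \ref{thm.cuts}}
\begin{proof}
As in \citep{lee2014}, we partition the directions $u_x$ at random and localize $F$ smoothly. The loss in $k$ is avoided because each vertex is correlated with only a bounded expected number of centers. Put
\[
\alpha=\delta/10,\qquad q=\lceil16/\alpha\rceil,\qquad \eta=\alpha^4/9 .
\]
Since $\alpha\le1/10$, we have $q+4\le17/\alpha$. We will repeatedly use the following consequence of \eqref{eq.iso}:
\begin{equation}\label{eq.cap}
\sum_{y:\ c_{xy}\ge a}w_y\le a^{-2}\qquad(x\in V,\ a>0).
\end{equation}

\emph{Step 1: cells.} Draw independently the centers $Y$, a number $t$ uniform in $[\alpha,2\alpha]$, and standard Gaussian vectors $\xi_1,\dots,\xi_q\in\mathbb R^k$. The \textit{tests} are the functions
\[
T_y(x)=\langle F(x),u_y\rangle-t\,r_x\quad(y\in Y),\qquad T^{(i)}(x)=\langle F(x),\xi_i\rangle\quad(1\le i\le q).
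\]
Two vertices lie in the same \textit{cell} if the same tests are positive on them. With $T$ ranging over all tests, define
\[
\psi(x)=\min\Big\{r_x,\ \eta^{-1}\min_T|T(x)|\Big\}.
\]

\emph{Step 2: energy.} Let
\[
\Delta_{xy}=\eta^{-1}\max\Big\{2|F(x)-F(y)|,\ \max_i|\langle F(x)-F(y),\xi_i\rangle|\Big\},\qquad Z=\frac12\sum_{x,y}A_{xy}\Delta_{xy}^2 .
\]
Every test satisfies $|T(x)-T(y)|\le\eta\Delta_{xy}$, so $|\psi(x)-\psi(y)|\le\Delta_{xy}$. If $x$ and $y$ lie in different cells, some test is positive on exactly one of them. In that case $\psi(x)+\psi(y)\le\eta^{-1}|T(x)-T(y)|\le\Delta_{xy}$. Therefore, for any disjoint sets $S_1,S_2,\dots$ that are unions of cells,
\begin{equation}\label{eq.Z}
\sum_i\En(\psi\bm 1_{S_i})\le Z,\qquad\text{and}\qquad \E Z\le\frac{(4+q)\En(F)}{\eta^2}\le\frac{17k\bs}{\alpha\eta^2}.
\end{equation}

\emph{Step 3: good vertices.} Call $x$ \textit{good} if (i) $T_y(x)>0$ for some $y\in Y$, (ii) $\psi(x)=r_x$, and (iii) the cell of $x$ has leverage at most $1+2\alpha$.

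Condition (i) holds whenever $\max_{y\in Y}c_{xy}>2\alpha$. Since cosines are at most $1$, \eqref{eq.master} gives
\[
\sum_xw_x\Pr\big(\text{(i) holds at }x\big)\ge(\kappa-2\alpha)k .
\]

If (ii) fails, then $|c_{xy}-t|<\eta$ for some $y\in Y$, or $|\langle u_x,\xi_i\rangle|<\eta$ for some $i$. The first event requires $c_{xy}\ge\alpha/2$. By Proposition \ref{prop.dpp}(b) and \eqref{eq.cap}, the expected number of such centers is at most $4/\alpha^2$. For each of them, the event has probability at most $2\eta/\alpha$ over $t$. Each Gaussian event has probability at most $\eta$. So (ii) fails with probability at most $8\eta/\alpha^3+q\eta\le9\eta/\alpha^3=\alpha$.

For (iii), condition on $Y$ and $t$, and suppose $T_y(x)>0$ with $y\in Y$. The cell of $x$ is then contained in $\{z:c_{yz}\ge\alpha\}$, which has leverage at most $\alpha^{-2}$. By \eqref{eq.cap}, the vertices $z$ with $c_{xz}\ge(1+\alpha)^{-1/2}$ have total leverage at most $1+\alpha$. For any other $z$, the angle between $u_x$ and $u_z$ is at least $\arctan\sqrt\alpha\ge\pi\sqrt\alpha/4$. A Gaussian test separates two vectors with probability equal to their angle divided by $\pi$. So such a $z$ lies in the cell of $x$ with probability at most
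\[
e^{-q\sqrt\alpha/4}\le e^{-4/\sqrt\alpha}\le\alpha^4 .
\]
These vertices contribute expected leverage at most $\alpha^2$ to the cell. By Markov's inequality, the probability that (i) holds and (iii) fails is at most $\alpha$.

Hence the total leverage $W$ of the good vertices satisfies $\E W\ge(\kappa-4\alpha)k$.

\emph{Step 4: counting.} The good vertices of any one cell have leverage at most $1+2\alpha$. Make each cell with good leverage at least $\alpha$ a group by itself. Merge the other cells greedily into groups with good leverage in $[\alpha,2\alpha)$, and discard a remainder with good leverage less than $\alpha$. Since $W\le k$, the number of groups is at least
\[
\frac{W-\alpha}{1+2\alpha}\ge W-3\alpha k .
\]
By (ii), each group $S$ has $\|\psi\bm 1_S\|^2\ge\alpha$. Put $\Lambda=17\bs/(\alpha^3\eta^2)$, which is of the form $C\delta^{-11}\bs$. A group with $\lambda(S)>\Lambda$ has $\En(\psi\bm 1_S)>\alpha\Lambda$. By \eqref{eq.Z}, the expected number of such groups is at most $\alpha k$; if $\bs=0$, then $Z=0$ and there are none. So the expected number of groups with $\lambda(S)\le\Lambda$ is at least $(\kappa-8\alpha)k\ge(\kappa-\delta)k$. Some outcome has at least this many.

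Each of these $\ell$ groups contains a nonempty set of conductance at most $\sqrt{2\Lambda}$. To obtain a partition, add all unused vertices to the set of largest volume. The boundary weight of the enlarged set is at most the sum of those of the other sets, and its volume is at least that of each of them. Its conductance is therefore at most $(\ell-1)\sqrt{2\Lambda}$, and $\operatorname{MNCut}\le2\ell\sqrt{2\Lambda}$.
\end{proof}

\subsection{Proof for Remark \ref{rem.K}}
\begin{proof}
In the proof of Proposition \ref{prop.square}, let $a_i=|\sum_xd_xf_i(x)G(x)|^2$. For both choices of $h$ we have $0\le Q_{xy}\le r_xr_yc_{xy}^2$. The arithmetic--geometric mean inequality and symmetry give
\[
a_i\le\sum_{x,y}\sqrt{d_xw_y}\,|f_i(x)|\cdot\sqrt{d_yw_x}\,|f_i(y)|\;c_{xy}^2\le\sum_xd_xf_i(x)^2\sum_yw_yc_{xy}^2=1 .
\]
By \eqref{eq.EG} and the spectral theorem, $\sum_{i\le K}a_i\ge k-k\bs(2-\bs)/\sigma_{K+1}$. Removing the last $K-k$ terms gives $\|PG\|^2\ge\kappa_Kk$, and \eqref{eq.PG} is unchanged. The proofs of Theorems \ref{thm.main} and \ref{thm.cuts} use $\kappa$ only through this inequality and the bound $\kappa\le1$.
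\end{proof}

\subsection{Proof for Theorem \ref{thm.kmeans}}
\begin{proof}
Let $D_x=\min_{y\in Y}|F(x)-F(y)|$ and $r_\ast=\min_{y\in Y}r_y$. Then $D_x\le r_x+r_\ast$. It follows that
\begin{equation}\label{eq.split}
k\cost(\mathcal C)\le\sum_xd_xD_x^2\le\sum_xd_x\min\{D_x,\tfrac52r_x\}^2+\Phi(r_\ast),
\end{equation}
where $\Phi(t)=\sum_xd_x\big((r_x+t)^2-\tfrac{25}4r_x^2\big)_+$.

\emph{The first term.} Let $y\in Y$ and $z=|F(x)-F(y)|/r_x$. Then $r_y\le(1+z)r_x$, so
\[
1-s_{xy}\ge\frac{z^2}{1+(1+z)^2}.
\]
The right side increases with $z$, and $z\ge\min\{D_x/r_x,5/2\}$. Hence $\min\{D_x,\frac52r_x\}^2\le\frac{53}4r_x^2(1-s_{xy})$ for every $y\in Y$. By \eqref{eq.master} with $h=s$, the first term in \eqref{eq.split} has expectation at most
\[
\tfrac{53}4(1-\kappa)k\le26.5\,k\bs/\sigma_{k+1}.
\]

\emph{The second term.} We use a truncation in the style of Maz'ya's capacitary inequality. Let $v(t)=\Vol\{x:r_x<2t/3\}$. Then $\Phi(0)=0$ and $0\le\Phi'(t)\le\frac{10}3t\,v(t)$ for almost every $t>0$. The function
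\[
g_t(x)=\min\{t/3,\ (t-r_x)_+\}
\]
vanishes outside $\{x:r_x<t\}$ and has $\|g_t\|^2\ge t^2v(t)/9$. When $v(t)>0$, Proposition \ref{prop.dpp}(c) gives
\[
\Pr(r_\ast>t)\le\frac{9\,\En(g_t)}{\sigma_{k+1}\,t^2v(t)}.
\]
Therefore
\[
\E\,\Phi(r_\ast)=\int_0^\infty\Phi'(t)\Pr(r_\ast>t)\,dt\le\frac{30}{\sigma_{k+1}}\int_0^\infty\En(g_t)\,\frac{dt}t .
\]
For $r_x\le r_y$, the number $|g_t(x)-g_t(y)|$ is the length of $[r_x,r_y]\cap[2t/3,t]$. So
\[
\int_0^\infty|g_t(x)-g_t(y)|^2\,\frac{dt}t\le(r_y-r_x)\int_{r_x}^{r_y}\!\int_z^{3z/2}\frac{dt}t\,dz=(r_y-r_x)^2\ln\tfrac32 .
\]
Since $|r_x-r_y|\le|F(x)-F(y)|$, we obtain
\[
\E\,\Phi(r_\ast)\le30\ln(3/2)\,\En(F)/\sigma_{k+1}\le12.2\,k\bs/\sigma_{k+1}.
\]
Adding the two bounds proves \eqref{eq.40}.

\emph{The last statement.} By \eqref{eq.master}, we can fix $Y$ such that the numbers $s_x=\max_{y\in Y}s_{xy}$ satisfy $\sum_xw_xs_x\ge\kappa k$. Let $a=\kappa/2$. Sending every vertex to the origin has total cost $k$. If $s_x\ge a$, send $x$ to $aF(y)$ instead, where $y$ attains the maximum. This saves
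\[
d_x\big(r_x^2-|F(x)-aF(y)|^2\big)=d_x\big(as_x(r_x^2+r_y^2)-a^2r_y^2\big)\ge a\,w_xs_x .
\]
The total saving is at least $a(\kappa-a)k=\kappa^2k/4$. Now remove the point $aF(y)$, $y\in Y$, that saves the least, and return its vertices to the origin. This leaves $k$ centers and at least a fraction $1-1/k$ of the saving. If some clusters are empty, split the others; this cannot raise the cost.
\end{proof}

\subsection{Proof for Corollary \ref{cor.stable}}
\begin{proof}
Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the functions that are constant on the clusters of $\mathcal C$ and of $\mathcal C'$. Both have rank $k$, as does $P$. Expanding in normalized indicators gives
\[
\dist(\mathcal C,\mathcal C')=1-\frac{\tr(\Pi\Pi')}k=\frac{\|\Pi-\Pi'\|_{\rm HS}^2}{2k},\qquad
\cost(\mathcal C)=\frac{\|F-\Pi F\|^2}k=\frac{\|\Pi-P\|_{\rm HS}^2}{2k},
\]
where $\|\cdot\|_{\rm HS}$ is the Hilbert--Schmidt norm. By the triangle inequality, $\dist(\mathcal C,\mathcal C')\le2\cost(\mathcal C)+2\cost(\mathcal C')$. Each cost is at most $40\beta/(1+\reg(\bm L))$ by Theorem \ref{thm.kmeans}.
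\end{proof}

\subsection{Proof for Theorem \ref{thm.sharp}}
\begin{proof}
Choose
\[
m=\min\Big\{k-1,\ \Big\lfloor\Big(2-\frac1{\ln k}\Big)\frac k{1+R}\Big\rfloor\Big\},\qquad j=k-1-m,\qquad \rho=\frac{(1+R)m}k-1 .
\]
If $R<1$, then $j=0$ for large $k$ and $\rho\to R$. If $R\ge1$, then $1-\rho=(1+o(1))/\ln k$. In both cases $0<\rho<1$ for large $k$, and $j/k\to\theta$.

All degrees equal $1$. On the hypercube, each product of $i$ distinct coordinates is an eigenfunction of $\bm L$ with eigenvalue $1-\rho^i$. So the first $k$ eigenvalues are $0$, taken $j+1$ times, and $1-\rho$, taken $m$ times. Thus
\[
\bs=\frac{m(1-\rho)}k,\qquad \sigma_{k+1}=1-\rho^2,\qquad 1+\reg(\bm L)=\frac{(1+\rho)k}m=1+R .
\]
This also proves (c).

(a) Each single vertex has leverage $1$. For $x\in\{\pm1\}^m$ we have $w_x=(m+1)2^{-m}$ and, up to a rotation of $\mathbb R^k$, $u_x=(1,x,0,\dots,0)/\sqrt{m+1}$. Let $z_1,\dots,z_k$ be any unit vectors. The maximal inequality for sub-Gaussian variables gives
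\[
2^{-m}\sum_{x\in\{\pm1\}^m}\max_i|\langle u_x,z_i\rangle|\le\frac{1+\sqrt{2\ln(2k)}}{\sqrt{m+1}} .
\]
Since $m+1\le k$, it follows that
\begin{equation}\label{eq.upper}
\frac1k\sum_{x\in V}w_x\max_i|\langle u_x,z_i\rangle|\le\frac jk+\frac{1+\sqrt{2\ln(2k)}}{\sqrt k}=\theta+o(1).
\end{equation}
This bounds $\algn(\mathcal C)$. For the cost, let $z_i$ be the direction of $\sum_{x\in C_i}d_xF(x)$, chosen arbitrarily if that sum is zero. By the Cauchy--Schwarz inequality,
\[
k\big(1-\cost(\mathcal C)\big)=\sum_i\frac{\big(\sum_{x\in C_i}d_x\langle F(x),z_i\rangle\big)^2}{\Vol(C_i)}\le\sum_i\sum_{x\in C_i}w_x\langle u_x,z_i\rangle^2 .
\]
By \eqref{eq.upper}, this is at most $(\theta+o(1))k$.

(b) We have $\bs\le1-\rho=O(1/\log k)$. At most $j$ members of the family meet the single vertices. For large $k$, at least $\delta k/2$ members therefore lie inside the hypercube. One of them, say $S$, has uniform measure $\mu(S)\le2/(\delta k)$.

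The hypercontractive inequality on the hypercube \citep[Chapter 9]{odonnell2014} states that the matrix \eqref{eq.cube} satisfies $\int g\,\bm Ag\,d\mu\le\|g\|_{L^{1+\rho}(\mu)}^2$ for every real function $g$. If $g$ vanishes outside $S$, H\"older's inequality bounds the right side by $\mu(S)^{(1-\rho)/(1+\rho)}\|g\|_{L^2(\mu)}^2$. Hence
\[
\lambda(S)\ge1-\Big(\frac2{\delta k}\Big)^{\frac{1-\rho}{1+\rho}}=1-e^{-1/2}-o(1),
\]
which exceeds $1/3$ for large $k$.
\end{proof}

\end{document}
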